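\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cste}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}

\title{Multinomial Logistic Bandits by Least Squares:\\
A Short Proof of the $Rd\sqrt{KT/\kappa_*}$ Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multinomial logistic bandit, each action in $\R^d$ produces one of $K$ outcomes according to a softmax model. For finite action sets, Boudart, Gaillard and Rudi (2025) state a regret bound of order $Rd\sqrt{KT/\kappa_*}\log(T/\delta)$, where $R^2/\kappa_*$ is the variance of the reward at the optimum. We give an elementary, self-contained proof that this bound is attained, with a universal constant, slightly smaller terms, and a cost per round that does not grow with time. The learner eliminates actions in phases and estimates the parameter by least squares on the logarithms of outcome counts. The only concentration tool is a scalar Bernstein inequality. Our algorithm differs from theirs, and some change is necessary: we show that for their algorithm the constant cannot be independent of the norm of the parameter.
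\end{abstract}

\section{Introduction}

A multinomial logistic (MNL) bandit is played over $T$ rounds. In round $t$ the learner picks $x_t$ in a finite set $\X\subset\R^d$ and sees an outcome $y_t\in\{1,\dots,K\}$ with law $\mu(\theta_*x_t)$. Here $\mu$ is the softmax map and $\theta_*\in\R^{K\times d}$ is unknown, with norm at most $S$. Outcome $k$ pays a known amount $\rho_k\ge0$, and $R=\|\rho\|_2$. Performance is measured by
\[
\Reg_T:=\sum_{t=1}^T\Big(\max_{x\in\X}\rho^\top\mu(\theta_*x)-\rho^\top\mu(\theta_*x_t)\Big).
\]
The main theorem of \citet[Section~3.3]{bgr25} states that their algorithm REAL satisfies, with probability at least $1-2\delta$,
\begin{equation}\label{eq:target}
\Reg_T\le \cste Rd\sqrt{\frac{KT}{\kappa_*}}\,\log(T/\delta)+\cste\kappa(R+\nu)d^2K^2\log^2(T/\delta).
\end{equation}
The constant $\cste$ is universal, and $\kappa,\kappa_*,\nu$ are problem-dependent constants recalled in Section~\ref{sec:problem}. Our aim is to reach \eqref{eq:target} by a short argument.

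\paragraph{Related work}
For two outcomes, \citet{faury20} removed $\kappa$ from the leading term of the regret, and \citet{abeille21} obtained the factor $1/\sqrt{\kappa_*}$. The MNL model is due to \citet{amani21}, whose bounds were improved by \citet{zhang23} and \citet{lee24}; see Table~\ref{tab:comparison}. These algorithms are optimistic and rest on confidence sets that hold under adaptive sampling. REAL uses two such sets, one around a regularised maximum likelihood estimate and one around online mirror descent iterates \citep{leeoh25}. Its analysis combines them with generalised self-concordance and elliptical potential arguments. Later work treats Markov decision processes \citep{bgr26} and reduces the running time by sketching \citep{he26}. We know of no other proof of \eqref{eq:target}.

The work closest to ours in method is that of \citet{mason22} on two outcomes. They run a warm-up, then eliminate actions in phases using variance-weighted designs, and we take this plan from them. Their confidence intervals come from the analysis of the maximum likelihood estimator by \citet{jun21}. Optimal designs have also been used for batched MNL bandits \citep{midigeshi25} and for assortment selection \citep{leeoh26}.

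\paragraph{Main contributions}
Theorem~\ref{thm:main} proves \eqref{eq:target} for Algorithm~\ref{alg:learn} under the assumptions of \citet{bgr25}. It also replaces $\log(T/\delta)$ by its square root in the first term, and $\kappa(R+\nu)$ by $\kappa R+\nu$ in the second. The proof rests on two observations.
\begin{itemize}[leftmargin=*]
\item \emph{Log-counts follow a linear model.} If an action $a$ is repeated, the logarithms of its outcome counts equal $\theta_*a$, up to a common shift and a small error. Least squares is linear in that error, so a scalar tail bound controls it.
\item \emph{The union bound is over actions, not parameters.} Playing $3Kd$ well-chosen actions $n$ times each estimates every mean reward about as well as $n$ direct plays would. A net of the actions has $e^{O(d\log T)}$ points. The first fact costs $\sqrt{Kd}$ and the second $\sqrt{d\log T}$, and their product gives the factor $d\sqrt K$.
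\end{itemize}
The ingredients are classical, and our contribution is their combination. Regression on empirical logits goes back to \citet{berkson44}, and to \citet{theil70} for several outcomes. Phased elimination with an optimal design is standard for linear bandits \citep[Chapter~22]{ls20}. Our designs are matrix versions of volumetric spanners \citep{hazan16}. We build them by the exchange method of \citet{fedorov72}, following the analyses of \citet{madan19} and \citet{bhaskara23}.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Leading term & Estimator & Cost per round\\
\midrule
\citet{amani21} & $RdK\sqrt{\kappa T}$ & maximum likelihood & $O(t)$\\
\citet{lee24} & $Rd\sqrt{KT}$ & maximum likelihood & intractable\\
\citet{zhang23} & $RdK\sqrt{T}$ & mirror descent & $O(1)$\\
\citet{bgr25}, as stated & $Rd\sqrt{KT/\kappa_*}$ & both & $O(1)$\\
Theorem~\ref{thm:main} & $Rd\sqrt{KT/\kappa_*}$ & least squares & $O(1)$\\
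\bottomrule
\end{tabular}
\caption{Regret bounds for MNL bandits, omitting logarithms and factors of $S$ (Theorem~\ref{thm:main} has no factor of $S$). Costs are shown as functions of the round $t$ only.}
\label{tab:comparison}
\end{table}

\paragraph{Relation to the original statement}
We keep the bound and change the algorithm. It is impossible to keep both: for REAL with its prescribed parameters, \eqref{eq:target} fails for every $\cste$ independent of $S$ (Proposition~\ref{prop:counter}). Moreover, the step of the original proof that saves a factor $\sqrt K$ uses an incorrect matrix inequality. Appendix~\ref{app:real} explains both points and shows how that step can be repaired at the price of powers of $S$. The lower bound of \citet{bgr25} and their extension to changing action sets are separate results, which we do not treat.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Notations}
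Let $K\ge2$. For $z\in\R^K$, we have $\mu(z)_k=e^{z_k}/\sum_je^{z_j}$ and $\nabla\mu(z)=\diag(\mu(z))-\mu(z)\mu(z)^\top$. We write $1_K$ for the all-ones vector, $\Pi=I_K-1_K1_K^\top/K$, and $\osc(h)=\max_kh_k-\min_kh_k$. Note that $\osc(h)\le\sqrt2\|\Pi h\|_2$. For $B\succeq0$, let $\|h\|_B^2=h^\top Bh$. The symbol $\lesssim$ hides a universal constant.

\paragraph{Framework}
To each action $x$ we attach its mean reward, gap, information matrix and reward variance:
\[
r(x)=\rho^\top\mu(\theta_*x),\qquad \Delta(x)=\max_{\X}r-r(x),\qquad H_x=\nabla\mu(\theta_*x),\qquad v(x)=\|\rho\|_{H_x}^2 .
\]
Let $\X_*=\{x\in\X:\Delta(x)=0\}$. We suppose that $\X_*\ne\X$, since otherwise the regret is zero.

\paragraph{Problem-dependent constants}
Following \citet{bgr25}, define
\[
\frac1\kappa=\min_{\|\theta\|_2\le S}\min_{x\in\X}\lambda_{K-1}(\nabla\mu(\theta x)),
\qquad
v_*=\frac{R^2}{\kappa_*}=\max_{x\in\X_*}v(x),
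\]
\[
\nu=\frac{2\max_{x,x'\in\X}\big|\sum_k\rho_k^2\,(\mu(\theta_*x)_k-\mu(\theta_*x')_k)\big|}{\min_{x\notin\X_*}\Delta(x)},
\]
where $\lambda_{K-1}$ is the second smallest eigenvalue. Since $\nabla\mu(z)1_K=0$, we have $\nabla\mu(\theta x)\succeq\Pi/\kappa$ whenever $\|\theta\|_2\le S$ and $x\in\X$.

\paragraph{Assumptions}
The set $\X$ is finite, $X:=\max_{x\in\X}\|x\|_2\le1$, and $\|\theta_*\|_2\le S$. The matrix norm may be read as either the Frobenius or the operator norm. As for REAL, the learner knows $\X$, $\rho$, $T$ and $S$, and hence $\kappa$.

\paragraph{Additional Notations}
The claim \eqref{eq:target} is empty for $\delta>1/2$, so we fix $\delta\in(0,1/2]$ and set
\[
L=3\log(T/\delta),\qquad m=3Kd,\qquad n_0=\lceil200\kappa KdL\rceil,\qquad
\eps_n=2\sqrt{\frac{dL}{n}}+\frac{10K\sqrt{\kappa d}\,L}{n}.
\]
We need four facts about the softmax map, proved in Appendix~\ref{app:softmax}. The first three are routine. The last is the variance comparison for which \citet{bgr25} introduced $\nu$.

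\begin{lmm}\label{lem:softmax}
For all $z,h\in\R^K$ and $x\in\X$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\nabla\mu(z+h)\preceq e^{\osc(h)}\nabla\mu(z)$;
\item $|\rho^\top(\mu(z+h)-\mu(z))|\le R\osc(h)$ and $|\rho^\top(\mu(z+h)-\mu(z)-\nabla\mu(z)h)|\le\frac R2\osc(h)^2$;
\item $\min_k\mu(\theta_*x)_k\ge1/(2\kappa)$, so that $\kappa\ge1$, and $\sqrt2S\|x\|_2\le\log(2\kappa)$;
\item $v(x)\le v_*+(2R+\nu)\Delta(x)$.
\end{enumerate}
\end{lmm}

\section{Algorithm and Regret Analysis}

The algorithm calls a single routine repeatedly. The first call determines the matrices $H_x$ up to a constant factor. Later calls use these approximations as weights and discard poor actions.

\subsection{Exploration Routine}

The routine plays a short list of actions that together carry as much information as any one action. Such a list exists by the next lemma, whose constructive proof is in Appendix~\ref{app:spanner}.

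\begin{lmm}\label{lem:spanner}
Let $(M_x)_{x\in\A}$ be a finite nonempty family of positive semidefinite $D\times D$ matrices. There are $a_1,\dots,a_{3D}\in\A$, not necessarily distinct, such that $M_x\preceq\sum_iM_{a_i}$ for all $x\in\A$.
\end{lmm}

Given $K\times K$ weight matrices $B_x\succeq0$, apply this to $M_x=B_x\otimes xx^\top$. We obtain $a_1,\dots,a_m\in\A$ with
\begin{equation}\label{eq:design}
\|Ux\|_{B_x}^2\le\sum_{i=1}^m\|Ua_i\|_{B_{a_i}}^2\qquad\text{for all }x\in\A\text{ and }U\in\R^{K\times d}.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Explore}$(\A,B,n)$}\label{alg:explore}
\KwIn{actions $\A\subseteq\X$, weights $(B_x)_{x\in\A}$, number of repetitions $n$}
Find $a_1,\dots,a_m\in\A$ satisfying \eqref{eq:design}\;
For each $i$, play $a_i$ for $n$ rounds, and let $N_{ik}$ count outcome $k$ in these rounds\;
Define $z_i\in\R^K$ by $z_{ik}=\log\max(N_{ik},1)$\;
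\KwOut{the minimum-norm minimiser $\hat\theta\in\R^{K\times d}$ of $\theta\mapsto\sum_i\|z_i-\theta a_i\|_{B_{a_i}}^2$}
\end{algorithm}

The following lemma contains all the concentration that we need. It is proved in Appendix~\ref{app:estimate}.

\begin{lmm}\label{lem:estimate}
Suppose that $|\A|\le(3T)^d$, $n_0\le n\le T/m$, and $\Pi/(4\kappa)\preceq B_x\preceq H_x$ on $\A$. With probability at least $1-\delta/T$, every $x\in\A$ satisfies
\begin{equation}\label{eq:logits}
\osc\big((\hat\theta-\theta_*)x\big)\le\sqrt{8\kappa}\,\eps_n,
\end{equation}
and every $x\in\A$ with $H_x\preceq4B_x$ also satisfies
\begin{equation}\label{eq:width}
|\rho^\top\mu(\hat\theta x)-r(x)|\le b_n(x):=4\|\rho\|_{B_x}\eps_n+4R\kappa\eps_n^2 .
\end{equation}
\end{lmm}

\subsection{Learning Routine}

Algorithm~\ref{alg:learn} works on a net $\A_1$ of $\X$. By maximality, every action is within $X/T$ of the net. Comparing volumes of balls gives $|\A_1|\le(1+2T)^d\le(3T)^d$. Play stops after $T$ rounds, possibly in the middle of a call.

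\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Elimination with log-counts}\label{alg:learn}
Let $\A_1$ be a maximal subset of $\X$ with pairwise distances greater than $X/T$\;
$\hat\theta_0\gets\textsc{Explore}(\A_1,\Pi/\kappa,n_0)$\;
Set $B_x=\frac12\nabla\mu(\hat\theta_0x)$ for $x\in\A_1$\;
\For{each phase $\ell=1,2,\dots$}{
$n_\ell\gets2^\ell n_0$ and $\hat\theta_\ell\gets\textsc{Explore}(\A_\ell,B,n_\ell)$\;
Set $\hat r_\ell(x)=\rho^\top\mu(\hat\theta_\ell x)$\;
$\A_{\ell+1}\gets\big\{x\in\A_\ell:\ \hat r_\ell(x)+b_{n_\ell}(x)\ge\max_{x'\in\A_\ell}\big(\hat r_\ell(x')-b_{n_\ell}(x')\big)\big\}$\;
}
\end{algorithm}

\begin{prop}\label{prop:intervals}
With probability at least $1-\delta$, for every completed phase $\ell$ and every $x\in\A_\ell$,
\[
|\hat r_\ell(x)-r(x)|\le b_{n_\ell}(x)\le4\sqrt{v(x)}\,\eps_{n_\ell}+4R\kappa\eps_{n_\ell}^2 .
\]
\end{prop}

\begin{proof}
We may assume that the first call is completed. Lemma~\ref{lem:estimate} applies to it because $\Pi/\kappa\preceq H_x$. Since $\sqrt\kappa\,\eps_{n_0}\le\frac1{10}+\frac1{20}$, the right side of \eqref{eq:logits} is less than $\log2$. On that event, Lemma~\ref{lem:softmax}(a), used in both directions, gives
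\[
\Pi/(4\kappa)\preceq H_x/4\preceq B_x\preceq H_x\qquad\text{for all }x\in\A_1 .
\]
This yields the second inequality. Each later call has inputs fixed by the past and uses fresh outcomes, so Lemma~\ref{lem:estimate} applies conditionally and \eqref{eq:width} yields the first. There are at most $T$ calls, and a union bound concludes.
\end{proof}

Within a call, each round increments one counter. The work between calls is polynomial in $K$, $d$ and $|\X|$ and does not depend on $t$ (Appendix~\ref{app:cost}).

\subsection{Regret analysis}

\begin{thm}\label{thm:main}
Let $\X$ be finite and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:learn} satisfies
\[
\Reg_T\le\cste Rd\sqrt{\frac{KT\log(T/\delta)}{\kappa_*}}+\cste(\kappa R+\nu)d^2K^2\log^2(T/\delta)
\]
for a universal constant $\cste$. In particular, it satisfies \eqref{eq:target}.
\end{thm}

\begin{proof}
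We work on the event of Proposition~\ref{prop:intervals}.

\medskip\noindent\textbf{Step 1: A nearly optimal action survives.}
Let $x_\circ$ maximise $r$ over $\A_1$. It is never eliminated, because all the confidence intervals are valid. Some point of $\A_1$ lies within $X/T$ of an optimal action, so Lemma~\ref{lem:softmax}(b,c) gives
\[
\Delta(x_\circ)\le\sqrt2RSX/T\le R\log(2\kappa)/T\le R\kappa/T.
\]

\noindent\textbf{Step 2: Survivors have small gaps.}
Let $x\in\A_{\ell+1}$ and $n=n_\ell$. Since $\Delta(x_\circ)\le\Delta(x)$, Lemma~\ref{lem:softmax}(d) bounds both $v(x)$ and $v(x_\circ)$ by $v_*+(2R+\nu)\Delta(x)$. As $x$ survived the comparison with $x_\circ$,
\[
\Delta(x)-\Delta(x_\circ)\le2b_n(x)+2b_n(x_\circ)\le16\eps_n\sqrt{v_*+(2R+\nu)\Delta(x)}+16R\kappa\eps_n^2 .
\]
Using $16\eps_n\sqrt{(2R+\nu)\Delta(x)}\le\Delta(x)/2+128(2R+\nu)\eps_n^2$, we get
\[
\Delta(x)\lesssim\Delta(x_\circ)+\sqrt{v_*}\,\eps_n+(\kappa R+\nu)\eps_n^2 .
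\]
Now $v_*\le R^2$, and $n\ge n_0$ implies $\eps_n^2\lesssim(d+K)L/n\lesssim KdL/n$. Therefore
\begin{equation}\label{eq:gap}
\Delta(x)\lesssim\frac{R\kappa}{T}+\sqrt{\frac{v_*dL}{n_\ell}}+\frac{(\kappa R+\nu)KdL}{n_\ell}.
\end{equation}

\noindent\textbf{Step 3: Summing over phases.}
The first call and phase $1$ last at most $3mn_0$ rounds, each costing at most $R$. Phase $\ell+1$ lasts at most $2mn_\ell$ rounds and starts only if $mn_\ell\le T$. There are at most $\log_2T\le L$ such indices $\ell$, and over them $\sum_\ell\sqrt{n_\ell}\lesssim\sqrt{T/m}$. By \eqref{eq:gap},
\[
\Reg_T\lesssim Rmn_0+R\kappa+\sqrt{v_*\,m\,dL\,T}+(\kappa R+\nu)\,mKdL^2 .
\]
Substituting $m=3Kd$, $n_0\lesssim\kappa KdL$ and $v_*=R^2/\kappa_*$ proves the bound. It implies \eqref{eq:target} because $\kappa\ge1$ and $\log(T/\delta)\ge\log2$.
\end{proof}

\section{Conclusion}

On a fixed action set, repeating a few actions and taking logarithms turns the MNL bandit into a weighted linear regression. The bias of the logarithm fits inside the lower-order term of \eqref{eq:target}. The leading term is the square root of a product of four quantities: the variance at the optimum, the size of the design, the logarithm of the size of the net, and the horizon. The method relies on repeating actions, so it does not cover action sets that change over time.

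\newpage
\appendix
\begin{center}\Large APPENDIX\end{center}

\begin{itemize}[nosep,leftmargin=*]
\item[-] Appendix~\ref{app:proofs} proves the three lemmas, which completes the proof of Theorem~\ref{thm:main}.
\item[-] Appendix~\ref{app:cost} bounds the computational cost.
\item[-] Appendix~\ref{app:real} discusses REAL. Nothing else depends on it.
\end{itemize}

\section{Analysis of Algorithm~\ref{alg:learn}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:softmax}}\label{app:softmax}

(a) We have $\mu(z+h)_k\le e^{\osc(h)}\mu(z)_k$ for all $k$. Insert this in the variance formula
$g^\top\nabla\mu(z)g=\min_{c\in\R}\sum_k\mu(z)_k(g_k-c)^2$.

\smallskip\noindent
(b) Let $f(s)=\rho^\top\mu(z+sh)$ and $y\sim\mu(z+sh)$. Differentiating gives
\[
f'(s)=\E[(\rho_y-\E\rho_y)(h_y-\E h_y)],\qquad f''(s)=\E[(\rho_y-\E\rho_y)(h_y-\E h_y)^2].
\]
As $\rho_y\in[0,R]$, we get $|f'|\le R\osc(h)$ and $|f''|\le R\osc(h)^2$. Apply Taylor's formula.

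\smallskip\noindent
(c) If $\|\theta\|_2\le S$, then $\mu(\theta x)_k\ge\nabla\mu(\theta x)_{kk}\ge\Pi_{kk}/\kappa\ge1/(2\kappa)$. Summing over $k$ gives $\kappa\ge K/2\ge1$. For $x\neq0$, the choice $\theta=S(e_1-e_2)x^\top/(\sqrt2\|x\|_2)$ gives $e^{\sqrt2S\|x\|_2}=\mu(\theta x)_1/\mu(\theta x)_2\le2\kappa$.

\smallskip\noindent
(d) On $\X_*$ this holds by the definition of $v_*$. For $x\notin\X_*$ and $x_*\in\X_*$,
\[
v(x)-v(x_*)=\sum_k\rho_k^2\big(\mu(\theta_*x)_k-\mu(\theta_*x_*)_k\big)+\big(r(x_*)+r(x)\big)\Delta(x).
\]
The sum is at most $\nu\Delta(x)$, and the last term is at most $2R\Delta(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:spanner}}\label{app:spanner}

Restrict all the matrices to the sum of their ranges, which we may assume is nonzero. Start from any list of length $3D$ for which $V=\sum_iM_{a_i}$ is invertible on that space.

Suppose that $M_x\not\preceq V$ for some $x$, and put $V'=V+M_x$. The eigenvalues of $V^{-1}M_x$ are nonnegative and one exceeds $1$, so $\det V'>2\det V$. Since $\sum_i\Tr(V'^{-1}M_{a_i})=\Tr(V'^{-1}V)\le D$, some $i$ has $\Tr(V'^{-1}M_{a_i})\le1/3$. Applying $\prod_j(1-\lambda_j)\ge1-\sum_j\lambda_j$ to the eigenvalues of $V'^{-1}M_{a_i}$ gives
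\[
\det(V'-M_{a_i})\ge\tfrac23\det V'>\tfrac43\det V .
\]
So replacing $a_i$ by $x$ increases the determinant. There are finitely many lists, hence these exchanges stop, and the final list has the required property. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}\label{app:estimate}

Let $p_{ik}=\mu(\theta_*a_i)_k\ge1/(2\kappa)$, and let $u_{ik}=N_{ik}/(np_{ik})-1$ be the relative error of a count. Equip $\R^{m\times K}$ with the inner product $\langle w,\zeta\rangle_p=\sum_{i,k}p_{ik}w_{ik}\zeta_{ik}$ and its norm $\|\cdot\|_p$.

\medskip\noindent\textbf{Step 1: Bernstein's inequality.}
For a fixed $w$ with $\|w\|_p\le1$ and $0<s\le n/(2\kappa)$, we claim that
\begin{equation}\label{eq:bernstein}
\pr\Big(|\langle w,u\rangle_p|>2\sqrt{s/n}\Big)\le2e^{-s}.
\end{equation}
Indeed, $n\langle w,u\rangle_p$ is a sum of independent centred variables $Y=w_{iy}-\E w_{iy}$, one for each round, where $y$ is the outcome of that play of $a_i$. Their variances sum to at most $n$. Each has variance at most $1$ and takes each of its values with probability at least $1/(2\kappa)$, so $|Y|\le\sqrt{2\kappa}$. For $\eta=\sqrt{s/n}$ we thus have $|\eta Y|\le1$ and $\E e^{\pm\eta Y}\le1+\eta^2\E Y^2$. Markov's inequality bounds the probability by $2\exp(\eta^2n-2\eta\sqrt{sn})=2e^{-s}$. Since $n\ge n_0$, both $s=L$ and $s=dL$ are allowed.

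\medskip\noindent\textbf{Step 2: Linearising the logarithm.}
Apply \eqref{eq:bernstein} with $s=L$ to the $mK$ normalised coordinate vectors. Outside an event of probability $2mKe^{-L}$, we have $p_{ik}u_{ik}^2\le4L/n$ for all $i,k$, and we assume this from now on. Then $u_{ik}^2\le8\kappa L/n\le1/4$. Hence all counts are positive, and $\xi_{ik}:=\log(1+u_{ik})$ satisfies $|\xi_{ik}-u_{ik}|\le u_{ik}^2$. It follows that
\begin{equation}\label{eq:bias}
\|\xi-u\|_p\le\Big(\sum_{i,k}p_{ik}u_{ik}^4\Big)^{1/2}\le\frac{4L}{n}\sqrt{2\kappa mK}\le\frac{10K\sqrt{\kappa d}\,L}{n}.
\end{equation}

\noindent\textbf{Step 3: One linear form of the error.}
Fix $x\in\A$, $g\in\R^K$ and $c\ge0$ such that $|g^\top h|\le c\|h\|_{B_x}$ for all $h\in\R^K$. Let $P$ be the linear map that sends data $\zeta\in\R^{m\times K}$ to the minimum-norm minimiser of $\sum_i\|\zeta_i-\theta a_i\|^2_{B_{a_i}}$, so that $\hat\theta=P(z)$. For every $\zeta$,
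\[
\|P(\zeta)x\|_{B_x}^2\le\sum_i\|P(\zeta)a_i\|_{B_{a_i}}^2\le\sum_i\|\zeta_i\|_{B_{a_i}}^2\le\|\zeta\|_p^2 .
\]
These inequalities use, in order, \eqref{eq:design}, Pythagoras' theorem, and $B_{a_i}\preceq H_{a_i}\preceq\diag(p_i)$. Consequently there is a nonrandom $w$ with $\|w\|_p\le1$ such that $g^\top P(\zeta)x=c\langle w,\zeta\rangle_p$ for all $\zeta$.

The vector $z_i-\xi_i$ equals $\theta_*a_i$ plus a multiple of $1_K$, and $B_{a_i}1_K=0$ because $0\preceq B_{a_i}\preceq H_{a_i}$. So $\theta_*$ fits the data $z-\xi$ with zero loss, and therefore so does $P(z-\xi)$. Their difference $U$ has $\|Ux\|_{B_x}=0$ by \eqref{eq:design}, whence $g^\top Ux=0$. Thus $g^\top(\hat\theta-\theta_*)x=g^\top P(\xi)x=c\langle w,\xi\rangle_p$. By \eqref{eq:bias} and \eqref{eq:bernstein} with $s=dL$, outside a further event of probability $2e^{-dL}$,
\begin{equation}\label{eq:form}
|g^\top(\hat\theta-\theta_*)x|\le c\,\big(|\langle w,u\rangle_p|+\|\xi-u\|_p\big)\le c\,\eps_n .
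\end{equation}

\noindent\textbf{Step 4: Union bound.}
Since $B_x\succeq\Pi/(4\kappa)$, we may take $g=e_j-e_k$ and $c=\sqrt{8\kappa}$ in \eqref{eq:form}. This proves \eqref{eq:logits}. If $H_x\preceq4B_x$, then $|\rho^\top H_xh|\le4\|\rho\|_{B_x}\|h\|_{B_x}$ by Cauchy--Schwarz, so we may also take $g=H_x\rho$ and $c=4\|\rho\|_{B_x}$. With $h=(\hat\theta-\theta_*)x$, Lemma~\ref{lem:softmax}(b) then gives \eqref{eq:width}:
\[
|\rho^\top\mu(\hat\theta x)-r(x)|\le|\rho^\top H_xh|+\tfrac R2\osc(h)^2\le4\|\rho\|_{B_x}\eps_n+4R\kappa\eps_n^2 .
\]
We have used at most $K^2(3T)^d$ pairs $(x,g)$. As $e^{-L}=(\delta/T)^3$ and $T\ge mn_0\ge600K^2d$, the total failure probability is at most
\[
2mKe^{-L}+2K^2(3Te^{-L})^d\le6K^2(d+T)e^{-L}\le T^2e^{-L}\le\delta/T .
\]
This proves the lemma. \qed

\section{Computational Cost}\label{app:cost}

The net is built greedily, once. Each call requires one least-squares solve in $Kd$ unknowns, one pass over the active set, and the exchanges of Appendix~\ref{app:spanner}. It remains to bound the number of exchanges.

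Change coordinates so that $\sum_xM_x=I$ on the sum of the ranges, and split the $M_x$ into a total of $N\le D|\A|$ rank-one terms $qq^\top$. For any proper subspace, some $q$ has squared distance at least $1/N$ from it. Choose a basis greedily among these vectors, and let the initial list contain the corresponding actions, with multiplicity. Then $\det V\ge N^{-D}$ at the start, while $\det V\le(3D)^D$ throughout. Each exchange gains a factor $4/3$, so there are $O(D\log(3D|\A|))$ of them.

\section{Comparison with the Algorithm of \texorpdfstring{\citet{bgr25}}{Boudart et al. (2025)}}\label{app:real}

\subsection{The constant must depend on \texorpdfstring{$S$}{S}}

REAL begins with $\tau=336^2(S+1)\kappa K^2d^2\log(T/\delta)\log T$ rounds in which it plays a maximiser of $\|I_K\otimes x\|_{V^{-1}}$, for a positive definite matrix $V$. A factor $1+S$ appears at the end of the original proof but not in the theorem, where $\cste$ is defined to be independent of $S$. This factor cannot be dropped.

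\begin{prop}\label{prop:counter}
For every $\cste>0$ there are an instance and a horizon on which REAL, run with $\delta=1/4$, violates \eqref{eq:target} with probability one.
\end{prop}

\begin{proof}
Take $K=2$, $d=1$, $\X=\{-1,0\}$, $\rho=(1,0)^\top$ and $\theta_*=\frac S{\sqrt2}(1,-1)^\top$ with $S\ge1$. Then $R=1$, $\kappa_*=4$, $\nu=2$, $\kappa=1+\cosh(\sqrt2S)$ and $\Delta(-1)\ge1/4$. Let $T=\lceil\kappa^2\rceil$ and $S\to\infty$. Then $\log T=\Theta(S)$ and $\tau=\Theta(\kappa S^3)$, which is eventually less than $T$. REAL plays $-1$ in each of its first $\tau$ rounds, so $\Reg_T=\Omega(\kappa S^3)$. The right side of \eqref{eq:target} is $O(\cste\kappa S^2)$.
\end{proof}

\subsection{The dependence on \texorpdfstring{$K$}{K}}

Step~4 in Appendix~F.3 of \citet{bgr25} bounds an elliptical potential by $d\log T$ instead of $Kd\log T$. It relies on the inequality $e_1e_1^\top\preceq1_K1_K^\top/K$, which fails on the vector $e_1-e_2$. We give a replacement for this step that loses powers of $S$.

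For $t>\tau$, REAL keeps an estimate $\theta_t$ and the matrix
\[
\bar W_t=\lambda I+\sum_{\tau<s<t}\big(\nabla\mu(\theta_{s+1}x_s)+1_K1_K^\top\big)\otimes x_sx_s^\top,\qquad\lambda=144Kd .
\]
It plays a maximiser of $\rho^\top\mu(\theta_tx)+\beta_t(x)$, where
\[
\beta_t(x)=\sigma_t\big\|\bar W_t^{-1/2}(I_K\otimes x)\nabla\mu(\theta_tx)\rho\big\|_2+3R\sigma_t^2\big\|\bar W_t^{-1/2}(I_K\otimes x)\big\|_{\mathrm{op}}^2
\]
and $\sigma_t\le\sigma_T\lesssim(1+S)\sqrt{KdL}$. The next statement is deterministic. Its hypothesis on $\theta_t$ is the confidence event of the original analysis, whose probability we have not re-derived.

\begin{prop}
Suppose that $\theta_*$ has Frobenius norm at most $S$, and that $\|\theta_t-\theta_*\|_{\bar W_t}\le\sigma_t$ and $\|(\theta_t-\theta_*)x\|_2\le1$ for all $t>\tau$ and $x\in\X$. Then REAL satisfies \eqref{eq:target} with $\cste(1+S)^4$ in place of $\cste$.
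\end{prop}

\begin{proof}
Let $J$ index the rows of $\theta_*$ of norm at most $1$. At most $S^2$ rows lie outside $J$. Let $\theta'$ be $\theta_*$ with the rows in $J$ set to zero, and define
\[
C_t=\nabla\mu(\theta'x_t)+1_K1_K^\top,\qquad V_t=\lambda I+\sum_{\tau<s<t}C_s\otimes x_sx_s^\top,\qquad q_t=\lambda_{\max}\big(V_t^{-1}(C_t\otimes x_tx_t^\top)\big)\le1 .
\]
Lemma~\ref{lem:softmax}(b) and Cauchy--Schwarz give $|\rho^\top\mu(\theta_tx)-r(x)|\le\beta_t(x)$, so $\Delta(x_t)\le2\beta_t(x_t)$. By Lemma~\ref{lem:softmax}(a), the matrices $\nabla\mu(\theta_tx)$, $\nabla\mu(\theta'x)$ and $H_x$ agree up to universal factors. In particular $\bar W_t$ and $V_t$ do too, and $I_K\preceq e^2\kappa C_t$. Hence $\beta_t(x_t)\lesssim\sigma_T\sqrt{v(x_t)q_t}+R\kappa\sigma_T^2q_t$. Using Lemma~\ref{lem:softmax}(d) as in Step~2 of Theorem~\ref{thm:main}, we obtain
\[
\Delta(x_t)\lesssim\sigma_T\sqrt{v_*q_t}+(\kappa R+\nu)\sigma_T^2q_t .
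\]

Let $E$ be the space of zero-sum vectors supported on $J$. Each $C_t$ acts as a scalar on $E$ and preserves $E^\perp$, which has dimension at most $S^2+1$. Let $F$ be $E^\perp$ together with one line of $E$, if $E$ is nonzero. A largest eigenvalue ignores multiplicity, so $q_t$ is unchanged when all matrices are restricted to $F\otimes\R^d$. On that space $q_t\le2\log(1+q_t)\le2\log(\det V_{t+1}/\det V_t)$ and $V_{T+1}\preceq\lambda(1+T)I$. Thus
\[
Q:=\sum_{\tau<t\le T}q_t\le2(S^2+2)\,d\log(1+T).
\]
By Cauchy--Schwarz, $\Reg_T\lesssim R\tau+\sigma_T\sqrt{v_*TQ}+(\kappa R+\nu)\sigma_T^2Q$, which gives the claim.
\end{proof}

\end{document}
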